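# A Short Proof of the Nakamori–Iri Lower Bound for Triple-Operation Shortest-Path Algorithms

Claude

*Autonomous unpublished manuscript*

## *Abstract*

All-shortest-path algorithms that consist of a fixed sequence of triple-operations are studied, for networks without negative closed paths. Nakamori and Iri proved that such an algorithm needs $n(n-1)(n-2)$ operations on a complete $n$-node network, even for nonnegative data. This bound is derived here from a zero-one matrix which only one operation can change, without path-sets or operator algebra. Short proofs are also given that validity for nonnegative data implies validity in general, and that the Warshall–Floyd, Dantzig and Katayama–Watanabe methods attain the bound. A second zero-one matrix yields the Nakamori–Iri bound for an arbitrary network, and this bound is shown to be attained whenever the network is chordal.

## 1. *Introduction*

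Many classical methods for finding all shortest distances in a network repeat a single step, the triple-operation, in an order fixed before the distances are read. It is natural to ask how many steps such a method needs.

Nakamori and Iri [1], continuing the reports [2] and [3], showed that the answer for a complete network is exactly $n(n-1)(n-2)$, whether or not negative distances are admitted. Their proof attaches a path-set to each algorithm by means of a "link-product". It identifies the output of the algorithm with minima over this set, and deduces a criterion for validity. The Katayama–Watanabe method is then verified through commutation relations in a semigroup of operators. The aim of the present paper is to prove the same theorem without these constructions.

In §2 the model is fixed. In §3 the lower bound is obtained from one observation: a matrix that violates a single triangle inequality is left unchanged by every triple-operation but one. The two complements of the bound, its independence of signs and its attainment by three known methods, are then proved directly. In §4 the bound of [1] for an arbitrary network is obtained from another test matrix. One construction attains it on all chordal networks, which include the tree-structured, cascade and star networks of [1]. The only result used without proof is a theorem of Dirac, needed in §4.2 alone.

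The statements of Theorems 1–5 are essentially those of [1], and borrowed ideas are credited where they are used. We know of no simpler proofs. However, [2] and [3] were not available to us, and we cannot exclude that a device as elementary as that of §3.1 has been noticed before. The semigroup identities of [1] and its non-optimal methods are not treated.

## 2. *The All-Shortest-Path Algorithms*

A *network* $G$ is a simple graph on the node set $N=\{1,\dots,n\}$, and its edges are called *branches*. It is *complete* if every two nodes are joined. Paths run along branches, and the *length* of a path is its number of branches. A path is *elementary* if it repeats no node.

A *distance matrix* $D=(d_{ij})$ on $G$ has zero diagonal, real entries $d_{ij}$ and $d_{ji}$ (possibly unequal or negative) for each branch $\{i,j\}$, and $\infty$ elsewhere. The *span* of a path is the sum of the entries along it. Every closed path is required to have nonnegative span. We write $d^\infty_{ij}$ for the least span of a path from $i$ to $j$, or $\infty$ if there is no such path, and put $D^\infty=(d^\infty_{ij})$. A finite $d^\infty_{ij}$ is attained by an elementary path. We call $D$ *zero-one* if each of its finite entries is 0 or 1.

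The *triple-operation* $\langle i,k,j\rangle$, with *pivot* $k$ on the pair $(i,j)$, acts on a working matrix $A=(a_{ij})$ by

$$a_{ij}:=\min(a_{ij},\;a_{ik}+a_{kj}). \tag{2.1}$$

An *algorithm* $\tau$ is a finite sequence of triple-operations, and its *complexity* is the number of terms in the sequence. We write $\tau D$ for the result of starting from $A=D$. The algorithm *solves* $D$ if $\tau D=D^\infty$. It is *valid* for $G$ if it solves every distance matrix on $G$. It is *optimal* if it is valid and no valid algorithm has smaller complexity.

Entries never increase. Since $d^\infty_{ij}\le d^\infty_{ik}+d^\infty_{kj}$, we have at every moment

$$d^\infty_{ij}\le a_{ij}\le d_{ij}. \tag{2.2}$$

In particular the diagonal stays zero, so an operation whose three nodes are not distinct has no effect. We omit such operations from all algorithms. *From now on, the three nodes of an operation are distinct.*

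The three methods in question are the following.

*Warshall–Floyd method* [4]: For $k=1,\dots,n$, stage $k$ performs all the operations with pivot $k$.

*Dantzig method* [5]: For $m=1,\dots,n$, stage $m$ has two halves. The first performs all $\langle i,k,m\rangle$ and $\langle m,k,j\rangle$ with $i,j,k<m$. The second performs all $\langle i,m,j\rangle$ with $i,j<m$.

*Katayama–Watanabe method* [6]: Three sweeps are made over the pairs $(i,j)$. The first, in increasing lexicographic order, applies to each pair all pivots $k<\min(i,j)$. The second, in decreasing order, applies all pivots $k>\max(i,j)$. The third, in increasing order, applies all pivots between $i$ and $j$.

Each method performs each of the $n(n-1)(n-2)$ operations exactly once.

## 3. *Validity and Optimality*

3.1. *The lower bound for a complete network.* The following contains Theorems 3, 4 and 6 of [1].

**Theorem 1.** *An algorithm that solves every zero-one distance matrix on a complete $n$-node network contains $\langle i,k,j\rangle$ for all distinct $i,k,j$. Its complexity is therefore at least $n(n-1)(n-2)$.*

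*Proof:* Put $d_{ik}=d_{kj}=0$, and let every other off-diagonal entry of $D$ be 1. An operation can change $D$ only if both its summands are 0, and the only such operation is $\langle i,k,j\rangle$. An algorithm without it therefore returns $D$ itself. But $d_{ij}=1$ and $d^\infty_{ij}=0$. ■

*Remark 1.* The proof says that no triangle inequality follows from the others, a fact familiar for symmetric distances (see [7]). Giving span 0 to one path and span 1 to all other branches is also the device of Eppstein's lower bounds for single-source relaxation [8]. Kerr's earlier cubic bound for matrix products [9] concerns the wider model of $(\min,+)$ straight-line programs, about which nothing is claimed here.

3.2. *Negative spans.* Theorem 5 of [1] follows from the reweighting by node potentials of Edmonds and Karp [10] and Johnson [11].

**Theorem 2.** *An algorithm $\tau$ that solves every nonnegative distance matrix on a network $G$, complete or not, is valid for $G$.*

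*Proof:* Given a distance matrix $D$, put $h_j=\min_{x\in N}d^\infty_{xj}$. These numbers are finite and satisfy $h_j\le h_i+d_{ij}$. For any matrix $A$ write $A'=(a_{ij}+h_i-h_j)$. Then $D'$ is a nonnegative distance matrix on $G$.

This substitution adds $h_i-h_j$ to both arguments of the minimum in (2.1), and also to the span of every path from $i$ to $j$. Hence

$$(\tau D)'=\tau(D')=(D')^\infty=(D^\infty)',$$

and so $\tau D=D^\infty$. ■

3.3. *Attainment of the bound.* We say that an elementary path from $i$ to $j$ is *covered* when $a_{ij}$ is at most its span. A single branch is covered from the start, and a covered path stays covered. An interior node $k$ splits the path into two parts. If both parts are covered, then $\langle i,k,j\rangle$ covers the whole path. By (2.2), an algorithm that covers every elementary path is valid. It remains only to say where each path should be split.

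**Theorem 3.** *The Warshall–Floyd, Dantzig and Katayama–Watanabe methods are valid, and they are optimal for a complete network.*

*Proof:* By Theorem 1, only validity needs proof. Let $p$ be an elementary path from $i$ to $j$ of length at least 2. Each claim in italics is proved by induction on the length of $p$. Parts of length 1 need no attention.

(a) Warshall–Floyd. *The path $p$ is covered by the end of stage $k$, where $k$ is its largest interior node.* Split $p$ at $k$. Both parts are covered before stage $k$.

(b) Dantzig. *The path $p$ is covered by the end of stage $m$, where $m$ is its largest node, and by the end of the first half of that stage if $m$ is an end of $p$.* If $m$ is an end, split $p$ at the node next to $m$. One part is a branch, and the other is covered before stage $m$. If $m$ is interior, split $p$ at $m$. Both parts are covered before the second half of stage $m$.

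(c) Katayama–Watanabe. Assign $p$ to class 3 if some interior node has its number between $i$ and $j$. Failing that, assign it to class 2 if some interior node exceeds both $i$ and $j$, and otherwise to class 1. *A path of class $s$ is covered once sweep $s$ has treated $(i,j)$.*

- In class 1, split at the largest interior node $k$. Both parts are of class 1, and $(i,k)$ and $(k,j)$ come before $(i,j)$ in sweep 1.
- In class 2, split at the smallest interior node $k$ exceeding both $i$ and $j$. Every other interior node is below $\min(i,j)$ or above $k$, so both parts are of class at most 2. Moreover, $(i,k)$ and $(k,j)$ come before $(i,j)$ in sweep 2.
- In class 3, split at the largest interior node $k$ with number between $i$ and $j$. The part with ends $k$ and $\max(i,j)$ is of class at most 2. The pair of the other part arises from $(i,j)$ by lowering its larger member to $k$, so it comes earlier in sweep 3.

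In every case both parts are covered before the designated step performs $\langle i,k,j\rangle$. ■

Part (a) is the usual argument for the Warshall–Floyd method. The treatment of class 1 is essentially Lemma 3 of Hide, Kumabe and Maehara [12].

## 4. *Optimal Algorithms for Incomplete Networks*

4.1. *A lower bound for an arbitrary network.* Let $i\ne j$. A *detour* for $(i,j)$ is an elementary path from $i$ to $j$ of length at least 2. A *separator* for $(i,j)$ is a subset of $N\setminus\{i,j\}$ that meets every detour. Let $s(i,j)$ be the least size of a separator.

The matrix of §3.1 does not serve here, because other operations may fill in infinite entries. Instead, we let the algorithm determine its own test matrix.

**Theorem 4.** *Suppose that $\tau$ solves every zero-one distance matrix on $G$, and let $i\ne j$. Then the set $K$ of pivots that $\tau$ uses on the pair $(i,j)$ is a separator for $(i,j)$.*

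*Proof:* Mark the position $(i,j)$ and all off-diagonal positions in the rows belonging to $K$. For $x$ and $y$ joined by a branch, put $d_{xy}=1$ if $(x,y)$ is marked, and $d_{xy}=0$ otherwise.

Every operation of $\tau$ that writes in a marked position has a marked summand. On $(i,j)$ it is the second summand, and in a row of $K$ it is the first. As all entries are nonnegative, the marked entries remain at least 1. Thus $d^\infty_{ij}\ge1$. But a detour avoiding $K$ would have span 0. ■

Let $u(i,j)$ be the largest number of detours for $(i,j)$ with pairwise disjoint interiors. A separator contains a different node of each of them. Hence Theorem 4 gives Theorem 8 of [1], and summation over the pairs gives Theorem 9 of [1]:

**Theorem 5.** *An algorithm that solves every zero-one distance matrix on $G$, in particular a valid algorithm, has complexity at least*

$$\sum_{i\ne j}s(i,j)\;\ge\;\sum_{i\ne j}u(i,j).$$

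*Remark 2.* The two sums are equal by Menger's theorem, which we do not need. For a complete network $s(i,j)=n-2$, and the bound of Theorem 1 is recovered.

4.2. *Chordal networks.* A network is *chordal* if every cycle with at least four nodes has a chord. This property is preserved when nodes are deleted. A node is *simplicial* if its neighbours are pairwise joined. Dirac's theorem [13] states that a chordal graph with at least two nodes has at least two simplicial nodes.

The construction below combines two known ideas. Elimination of nodes followed by a return through separators is the scheme of Planken, de Weerdt and van der Krogt [14]. The choice of a smallest separator for each pair is made in [1] for tree-structured and cascade networks. We have not seen the resulting exact count stated for all chordal networks.

**Theorem 6.** *An optimal algorithm for a chordal network $G$ has complexity exactly $\sum_{i\ne j}s(i,j)$.*

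*Proof:* By Theorem 5, it suffices to construct a valid algorithm of at most this complexity. We use induction on $n$, the case $n=1$ being trivial.

Let $v$ be a simplicial node, $C$ its set of neighbours, and $H=G-v$. By Dirac's theorem we can delete from $G$, one after another, nodes other than $v$ that are simplicial in what remains, until only $v$ is left. List the nodes of $H$ in the reverse order of deletion. For each of them, $j$, choose a smallest separator $K_j$ for $(v,j)$. It is also a smallest separator for $(j,v)$. The algorithm has three steps:

1. Perform $\langle i,v,j\rangle$ for all distinct $i,j\in C$.
2. Perform the algorithm for $H$ given by induction.
3. For each $j$ in the order of the list, perform $\langle v,k,j\rangle$ and $\langle j,k,v\rangle$ for all $k\in K_j$.

*Complexity.* Let $i,j\ne v$. A separator for $(i,j)$ in $G$ becomes one in $H$ when $v$ is removed, and it contains $v$ if $i,j\in C$. So steps 1 and 2 together are accounted for by the terms $s(i,j)$ with $i,j\ne v$. Step 3 is accounted for by the remaining terms.

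*Validity.* Step 1 changes only entries on branches of $H$. After it, a passage $(i,v,j)$ in an elementary path can be replaced by the branch $(i,j)$ without increasing the span. Together with (2.2), this shows that the submatrix on $H$ is a distance matrix on $H$ with shortest distances $d^\infty_{ij}$. Step 2 therefore makes this submatrix correct.

We show, along the list, that step 3 makes $a_{vj}$ correct. The argument for $a_{jv}$ is symmetric. We may assume $d^\infty_{vj}<d_{vj}$, so that some shortest path $p$ from $v$ to $j$ is a detour.

If $j\in C$, let $k$ be the second node of $p$. Then $(v,k,j)$ is a detour, so $k\in K_j$. Also $a_{vk}+a_{kj}\le d_{vk}+d^\infty_{kj}=d^\infty_{vj}$, as required.

If $j\notin C$, let $k$ be a node of $K_j$ on $p$. It is enough to show that $k$ precedes $j$ in the list, for then $a_{vk}$ and $a_{kj}$ are both correct when $\langle v,k,j\rangle$ is performed. By the minimality of $K_j$, some detour for $(v,j)$ avoids $K_j\setminus\{k\}$. Take one, $q$, of least length. It contains $k$, and it has no chord, since $v$ and $j$ are not joined. The first node of $q$ to be deleted was simplicial at that time, so it is not interior to $q$. It is not $v$, so it is $j$. Hence $k$ precedes $j$ in the list. ■

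4.3. *Tree-structured, star and cascade networks.* A network that can be dismantled by deleting simplicial nodes is chordal, because the first node deleted from a cycle of length at least 4 exhibits a chord.

In a *tree-structured* network, the nodes are partitioned into classes which form the vertices of a tree. Two nodes are joined exactly when their classes are equal or adjacent. *Star* networks are the case where the tree is a star. Such a network is dismantled by repeatedly deleting the nodes of a leaf class.

In a *cascade* network the classes are $A_1,X_1,A_2,\dots,X_{m-1},A_m$. Two nodes are joined exactly when they lie in a common set $X_{p-1}\cup A_p\cup X_p$, where $X_0=X_m=\emptyset$. It is dismantled by deleting the classes in the order written.

Theorem 6 thus supplies an optimal algorithm for all three families. They are handled in [1] by Shier's method [15] and by two separate constructions.
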